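# A short proof of the convergence of a hybrid method for accretive variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Xu (J. Inequal. Appl. 2014:217) regularized a variational inequality for $I-S$ over the fixed point set of $T$, where $S$ and $T$ are nonexpansive. Their theorem gives strong convergence of the regularized solutions, as an iterated limit, when the problem is solvable and the space is reflexive with a weakly continuous duality mapping. We prove the full theorem by applying one elementary lemma twice. The only results used without proof are the contraction principle and the weak sequential compactness of bounded closed convex sets in reflexive spaces.

**MSC:** 47H05; 47H09; 65J15

**Keywords:** hybrid method; nonexpansive mapping; accretive variational inequality; duality mapping

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space, and let $S,T:C\to C$ be nonexpansive. Write $\operatorname{Fix}(T)$ for the fixed point set of $T$, and consider the variational inequality (VI)

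$$x^*\in\operatorname{Fix}(T),\qquad \langle (I-S)x^*,x-x^*\rangle\ge0,\quad\forall x\in\operatorname{Fix}(T).\tag{1}$$

Yamada's hybrid method [1] requires strong monotonicity, which $I-S$ may lack. Moudafi and Maingé [2] therefore regularized (1) with a contraction $f:C\to C$. Lu, Xu and Yin [3] placed the contraction differently and obtained the scheme

$$x_{s,t}=s\big[tf(x_{s,t})+(1-t)Sx_{s,t}\big]+(1-s)Tx_{s,t},\qquad s,t\in(0,1).\tag{2}$$

In a Banach space with a single-valued normalized duality mapping $J$, problem (1) becomes

$$x^*\in\operatorname{Fix}(T),\qquad \langle (I-S)x^*,J(x-x^*)\rangle\ge0,\quad\forall x\in\operatorname{Fix}(T).\tag{3}$$

Wang and Chen [4] studied such problems for pseudocontractions. The theorem that concerns us is due to Wang and Xu [5, Theorem 3.1]: if the space is reflexive with a weakly continuous duality mapping and (3) is solvable, then $\lim_{t\to0}\lim_{s\to0}x_{s,t}$ exists in norm and is a distinguished solution of (3).

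Their proof, the only one of this theorem that we know of, handles the two limits by separate arguments. It uses a subdifferential inequality, a continuity property of $J$, a dual variational inequality lemma from [4] and, tacitly, the demiclosedness of $I-T$.

Can one argument give both limits? We show that it can. The fixed point equation for $T$ is itself a variational inequality over $C$, so the two limits differ only in the constraint set. The only property needed of that set is that every contraction has a solvable variational inequality on it. This property passes from the constraint set to the solution set, so the argument can be repeated. None of the four tools just listed is needed, nor is convexity or weak closedness of $\operatorname{Fix}(T)$.

The ingredients have classical sources. The inner limit alone is a viscosity approximation theorem; see Browder [6], Moudafi [7], Xu [8] and, for weakly continuous duality mappings, Chen and Zhu [9]. Steps 1 and 3 of Lemma 2.2 follow the usual pattern of such proofs, which also appears in [3, 5]. Step 2 is a form of Minty's device [10] with a resolvent as the test point. Our contribution is the formulation of the lemma so that it can be iterated, together with a single test point that identifies weak limits at both levels.

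From now on, $E$ is a real reflexive Banach space with a weakly continuous duality mapping, and $C\subset E$ is nonempty, closed and convex. The solution set of (3) is denoted by $\Omega$.

## 2 Preliminaries

A mapping $h:C\to C$ is *$k$-Lipschitzian* if $\|hx-hy\|\le k\|x-y\|$ for all $x,y\in C$. It is *nonexpansive* if this holds with $k=1$, and a *contraction* if it holds with some $k\in[0,1)$.

A *gauge* is a continuous, strictly increasing, unbounded function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. Put $\psi(r)=r\varphi(r)$. The hypothesis on $E$ means that, for some gauge, the conditions

$$\langle x,j(x)\rangle=\psi(\|x\|),\qquad \|j(x)\|=\varphi(\|x\|)$$

determine a unique $j(x)=J_\varphi(x)\in E^*$ for each $x\in E$, and that $x_n\rightharpoonup x$ implies $j(x_n)\to j(x)$ weakly\*. Here $\rightharpoonup$ denotes weak convergence. The mapping $j$ is odd. The normalized duality mapping is given by $J(0)=0$ and $J(x)=\|x\|\,j(x)/\varphi(\|x\|)$ for $x\ne0$, so pairings with $J(x)$ and $j(x)$ have the same sign.

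For $h:C\to C$, $x,y\in C$ and $K\subset C$, put

$$[x,y]_h=\langle x-hx,\,j(x-y)\rangle,\qquad V(K,h)=\{x\in K:[x,y]_h\le0\ \ \forall y\in K\}.$$

Thus $V(K,h)$ is the solution set of the variational inequality for $I-h$ over $K$. In particular, $\Omega=V(\operatorname{Fix}(T),S)$.

**Lemma 2.1** *Let $h:C\to C$ be $k$-Lipschitzian. Then:*

(a) *$[x,y]_h+[y,x]_h\ge(1-k)\psi(\|x-y\|)$ for all $x,y\in C$;*

(b) *if $x_n\to x$ in norm and $y_n\rightharpoonup y$ in $C$, then $[x_n,y_n]_h\to[x,y]_h$;*

(c) *$V(C,h)=\operatorname{Fix}(h)$.*

*Proof* The sum in (a) equals $\psi(\|x-y\|)-\langle hx-hy,j(x-y)\rangle$, and the last pairing is at most $k\psi(\|x-y\|)$. In (b), $x_n-hx_n\to x-hx$ in norm, while $j(x_n-y_n)$ is bounded and tends weakly\* to $j(x-y)$. For (c), fixed points clearly lie in $V(C,h)$. Conversely, $x\in V(C,h)$ gives $\psi(\|x-hx\|)=[x,hx]_h\le0$. □

By (a), $V(K,g)$ has at most one point when $g$ is a contraction. Call $K\subset C$ *admissible* if $V(K,g)\neq\emptyset$ for every contraction $g:C\to C$, and then denote the point of $V(K,g)$ by $v(K,g)$. By (c) and the contraction principle, $C$ is admissible and $v(C,g)$ is the fixed point of $g$.

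**Lemma 2.2** *Let $K\subset C$ be admissible, let $U:C\to C$ be nonexpansive, and suppose that $D=V(K,U)$ is nonempty. Then $D$ is admissible, and for every contraction $g:C\to C$,*

$$v\big(K,\,rg+(1-r)U\big)\to v(D,g)\quad\text{in norm as } r\to0^+.$$

*Proof* Let $g$ be a contraction with constant $k$. For $r\in(0,1)$, the mapping $rg+(1-r)U$ is a contraction of $C$, so $u_r=v(K,rg+(1-r)U)$ exists. By definition,

$$r[u_r,y]_g+(1-r)[u_r,y]_U\le0,\qquad\forall y\in K.$$

Since $-[u_r,y]_U\le[y,u_r]_U$ by Lemma 2.1(a), we obtain

$$\frac{r}{1-r}\,[u_r,y]_g\le[y,u_r]_U,\qquad\forall y\in K.\tag{4}$$

*Step 1. The net $\{u_r\}$ is bounded.*

If $y\in D$, the right side of (4) is nonpositive, because $u_r\in K$. This fact and Lemma 2.1(a) give, in turn,

$$[u_r,y]_g\le0\quad\text{and}\quad(1-k)\psi(\|u_r-y\|)\le[y,u_r]_g,\qquad\forall y\in D.\tag{5}$$

As $[y,u_r]_g\le\|y-gy\|\,\varphi(\|u_r-y\|)$, it follows that $\|u_r-y\|\le\|y-gy\|/(1-k)$.

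Now take any null sequence $\{r_n\}$ in $(0,1)$. By reflexivity, we may pass to a subsequence such that $u_{r_n}\rightharpoonup p\in C$.

*Step 2. The weak limit $p$ belongs to $D$.*

Since $K$ is admissible, we can set $q=v(K,h)$ for the contraction $hx=\frac12(p+Ux)$. Then $q\in K$ and

$$\langle q-p,j(q-y)\rangle+[q,y]_U\le0,\qquad\forall y\in K.\tag{6}$$

Use (6) with $y=u_{r_n}$, and then (4) with $y=q$:

$$\langle q-p,j(q-u_{r_n})\rangle\le-[q,u_{r_n}]_U\le-\frac{r_n}{1-r_n}\,[u_{r_n},q]_g.$$

The right side tends to $0$ by Step 1, and the left side tends to $\psi(\|q-p\|)$ by the weak continuity of $j$. Hence $p=q\in K$, and (6) now says that $p\in D$.

*Step 3. The convergence is strong, and $p\in V(D,g)$.*

By Step 2, we may take $y=p$ in the second inequality of (5). Lemma 2.1(b) gives

$$(1-k)\psi(\|u_{r_n}-p\|)\le[p,u_{r_n}]_g\to[p,p]_g=0,$$

so $u_{r_n}\to p$ in norm. By Lemma 2.1(b) again, the first inequality of (5) yields $[p,y]_g\le0$ for all $y\in D$. Thus $p\in V(D,g)$.

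Since $g$ was arbitrary, $D$ is admissible, and $p=v(D,g)$. Every null sequence therefore has a subsequence along which $u_r\to v(D,g)$ in norm, so the whole net converges to this point. □

## 3 Main results

Let $f:C\to C$ be a contraction and let $S,T:C\to C$ be nonexpansive. For $s,t\in(0,1)$, both $g_t=tf+(1-t)S$ and $sg_t+(1-s)T$ are contractions of $C$. Hence (2) has exactly one solution, namely

$$x_{s,t}=v\big(C,\,sg_t+(1-s)T\big).$$

**Theorem 3.1** (Wang and Xu [5]) *Let $E$ be a real reflexive Banach space with a weakly continuous duality mapping $J_\varphi$, and let $C\subset E$ be nonempty, closed and convex. Let $f:C\to C$ be a contraction and $S,T:C\to C$ be nonexpansive. Assume that $\operatorname{Fix}(T)$ and the solution set $\Omega$ of VI (3) are nonempty, and define $x_{s,t}$ by (2). Then:*

(i) *for every $t\in(0,1)$, $x_{s,t}$ converges in norm to some $x_t\in\operatorname{Fix}(T)$ as $s\to0$;*

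(ii) *as $t\to0$, $x_t$ converges in norm to the unique solution $x^*$ of*

$$x^*\in\Omega,\qquad\langle(I-f)x^*,J(x-x^*)\rangle\ge0,\quad\forall x\in\Omega;\tag{7}$$

(iii) *for every null sequence $\{t_n\}$ in $(0,1)$, there is a null sequence $\{s_n\}$ in $(0,1)$ with $x_{s_n,t_n}\to x^*$ in norm.*

*Proof* *Step 1. The limit in $s$.* Apply Lemma 2.2 with $(K,U,g)=(C,T,g_t)$. It shows that $V(C,T)=\operatorname{Fix}(T)$ is admissible and that

$$x_{s,t}\to x_t:=v\big(\operatorname{Fix}(T),\,tf+(1-t)S\big)\qquad(s\to0).$$

*Step 2. The limit in $t$.* Apply Lemma 2.2 with $(K,U,g)=(\operatorname{Fix}(T),S,f)$. It shows that $V(\operatorname{Fix}(T),S)=\Omega$ is admissible and that

$$x_t\to x^*:=v(\Omega,f)\qquad(t\to0).$$

By definition, $v(\Omega,f)$ is the unique solution of (7).

*Step 3. The diagonal sequence.* By Step 1, choose $s_n\in(0,1/n)$ with $\|x_{s_n,t_n}-x_{t_n}\|<1/n$. Then $x_{s_n,t_n}\to x^*$ by Step 2. □

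**Remark 3.1** Under these hypotheses, $\operatorname{Fix}(T)$ need not be convex, as a smooth version of the familiar maximum-norm example shows. Give $\mathbb R^2$ the norm whose unit ball is the sum of the Euclidean unit disc and the segment $\{0\}\times[-1,1]$. This norm is smooth, so its duality mapping is single-valued and continuous. It also satisfies $|a|\le\|(a,b)\|\le\max\{|a|,|b|\}$. Hence $T(a,b)=(a,|a|)$ is nonexpansive, and its fixed point set is the graph of $|\cdot|$.

The dual variational inequality lemma [5, Lemma 2.2] is stated for convex sets but is applied there to $\operatorname{Fix}(T)$, which requires a further argument. The proof above avoids the issue, because its test point $q$ lies in $K$ by construction.

**Remark 3.2** Admissibility is a familiar notion in another form. By the variational characterization of sunny nonexpansive retractions due to Bruck [11] and Reich [12], the admissible sets are the sunny nonexpansive retracts of $C$. The retraction sends $u$ to $v(K,g)$ with $g\equiv u$. This fact is not used above.
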